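\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\conv}{\operatorname{conv}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title{How Many Rankings Can Shadow Prices Induce?\\
Traffic-Shaping with Two Position Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shadow-price methods for traffic-shaping rank the $m$ documents of a session by a maximum-weight matching whose weights depend linearly on $T$ prices. We ask how many different decisions the prices can induce over $n$ sessions. For fixed $T$ the number is polynomial when all metrics share one position curve, because matching is then sorting. For arbitrary weight matrices it can be superpolynomial. We study the first model in between, where engagement follows one position curve and the constrained metrics follow another.

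Plot each slot in the plane by its two position effects, and let $\ell$ be the number of convex layers of these points. If the slots and the engagement scores are $\delta$-separated, we prove that there are at most $(nm)^{O(\ell T)}\delta^{-O(T)}$ decisions, for arbitrary real constraint coefficients and unbounded prices. Two distinct power laws have $\ell=1$. If there is one constraint and the curves order the slots in the same way, the maximum is exactly $n\binom m2+1$, with no separation hypothesis. The geometric hypotheses cannot be dropped: one session with $\delta=m^{-O(1)}$ can have $m^{\Omega(\log m)}$ price-induced rankings, either with one constraint, or with two constraints and identically ordered curves.
\end{abstract}

\section{Introduction}
This paper concerns the set of rankings that a traffic-shaping system can reach by changing its prices. In the framework of Shah, Soni and Chevalier \cite{SSC}, a portal assigns $m$ documents to $m$ slots in each of $n$ sessions. It maximizes engagement subject to $T$ commitments, such as clicks promised to publishers. Each commitment gets a shadow price $\lambda_t$, and session $k$ is served a maximum-weight matching for
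\begin{equation}\label{eq:score}
S_k(\lambda)=C_k+\sum_{t=1}^T\lambda_tA_{kt}.
\end{equation}

The number of decisions that \eqref{eq:score} can produce matters for two reasons. It is the size of the union bound used to show that prices learned on a sample work on the remaining traffic \cite{DH,AWY,SSC}. It also measures the size of the trade-off surface between engagement and commitments.

The analysis in \cite{SSC} uses the bound $C_0(m^2n)^{T+1}$, obtained by counting hyperplane separations. That count does not account for the dual variables of the matching problems, which move with $\lambda$. For arbitrary matrices the bound is in fact false: Carstensen's shortest-path examples \cite{Carstensen} give $m^{\Omega(\log m)}$ optimal matchings with one session and one price. A bound of this form does hold in the reference CTR model used for the experiments of \cite{SSC}. There, clicks and dwell-time are assumed to have the same position effect, so the matching is found by sorting.

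Nothing forces two metrics to decay down the page at the same rate. Once they have different curves, documents can exchange slots along long cycles, and pairwise comparisons no longer determine the ranking. We show that a polynomial count survives for natural pairs of curves, and that it depends on the shape of one curve plotted against the other.

\textbf{Comparison to related work:} For one price and arbitrary matrices, our question is the shadow complexity of the Birkhoff polytope, which Hrube\v{s} and Yehudayoff \cite{HY} place between $2^{\Omega(\log^2m)}$ and $2^{O(m)}$; see also the survey \cite{Survey}. The standard polynomial bounds in parametric optimization need either small integer weights or few edge directions \cite{BO,Poly}. Here the weights are real, and the Birkhoff polytope has exponentially many edge directions \cite{BO}. Teng and Wang \cite{TW} bound the number of samples needed to learn prices in terms of the logarithm of the number of actions, which for rankings is $\log m!$.

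The closest result is that of Bhattacharjee, Campbell and Shome \cite{BCS}. They prove that $m(m-1)$ permutations suffice for least-squares matching of two planar point sets under all rotations. Their weights also have rank two, and our one-constraint bound is a counterpart of theirs. However, a price stretches one axis instead of rotating the plane, and our lower bound shows that stretching admits no polynomial bound in general. Our main upper bound allows any number of prices and has a different proof.

That proof uses divide and conquer in the style of Gusfield \cite{Gusfield}. Fern\'andez-Baca and Slutzki \cite{FS} used this approach for one parameter on graphs of bounded treewidth. To handle many parameters we reduce an overlay of many subdivisions to overlays of few, an idea related to Weibel's work on Minkowski sums \cite{Weibel}. Our lower bound uses the recursion of Carstensen and of Mulmuley and Shah \cite{Carstensen,MS}, which Gajjar and Radhakrishnan \cite{GR} first realized in planar graphs. What we add there is a realization by two well-separated position curves.

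The contributions are as follows.
\begin{itemize}[leftmargin=*]
\item \textbf{Many constraints:} For $\delta$-separated data whose slots have $\ell$ convex layers, the prices induce at most $(nm)^{O(\ell T)}\delta^{-O(T)}$ decisions.
\item \textbf{One constraint:} If the curves order the slots alike, every change of ranking caused by raising the price reduces a count of inversions. The resulting bound $n\binom m2+1$ is the same as for sorting.
\item \textbf{Limits:} The first bound fails if the number of layers is ignored. The second becomes superpolynomial if the curves may disagree, or if there is a second constraint.
\item \textbf{Computation:} In the setting of the first bound, with $\ell$ and $T$ fixed, the exact trade-off surface can be listed in time polynomial in the input size and $1/\delta$.
\end{itemize}

\textbf{Notation:} We write $[m]=\{1,\ldots,m\}$ and assume $m\ge3$ and $T\ge1$. Sessions are indexed by $k$, constraints by $t$, documents by $d,e$, and slots by $p,q$. A ranking $\sigma$ puts document $d$ in slot $\sigma(d)$. For a matrix $S$ we write $\langle S,\sigma\rangle=\sum_dS_{d,\sigma(d)}$. Constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute unless stated otherwise.

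\section{Formulation}\label{sec:formulation}
Let $r\in\R^m$ be the position curve of engagement, and let $s\in\R^m$ be the position curve of the constrained metrics. In session $k$, let $u_k\in\R^m$ list the engagement scores of the documents, and let $a_{kt}\in\R^m$ list their contributions to constraint $t$. The \emph{two-curve model} is
\begin{equation}\label{eq:model}
C_k=u_kr^{\top},\qquad A_{kt}=a_{kt}s^{\top}.
\end{equation}
The reference CTR model is the case $r=s$. Dropping the session index, the score of document $d$ in slot $p$ is
$$
S_{dp}(\lambda)=u_dr_p+v_d(\lambda)s_p,\qquad v(\lambda)=\sum_t\lambda_ta_t .
$$

Call $(\sigma_1,\ldots,\sigma_n)$ a \emph{price-induced decision} if, for some $\lambda\in\R^T$, each $\sigma_k$ is the unique maximizer of $\langle S_k(\lambda),\cdot\rangle$. Let $N$ be the number of these decisions. The \emph{outcome} of a tuple of rankings is
$$
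\Big(\sum_k\langle C_k,\sigma_k\rangle,\ \sum_k\langle A_{k1},\sigma_k\rangle,\ \ldots,\ \sum_k\langle A_{kT},\sigma_k\rangle\Big)\in\R^{T+1}.
$$
The convex hull of all outcomes is the \emph{trade-off polytope}. It determines the value of the hindsight linear program of \cite{SSC} for every choice of commitments. Let $V$ be its number of vertices.

We identify slot $p$ with the point $y_p=(r_p,s_p)$. The first \emph{convex layer} consists of the vertices of the convex hull of these points. Later layers are obtained by deleting the earlier ones and repeating. Let $\ell$ be the number of layers. In particular, $\ell=1$ when one curve is a strictly convex or strictly concave function of the other. This does not require either curve to decrease down the page.

\section{The Algorithm}\label{sec:algorithm}
A linear function with coefficients $(\lambda_0,\ldots,\lambda_T)$ is maximized over the trade-off polytope by running the Hungarian algorithm on $\lambda_0C_k+\sum_t\lambda_tA_{kt}$ in each session. If ties are broken lexicographically by outcome, the result is a vertex. Algorithm~\ref{alg} is the standard way to reconstruct a polytope from such an oracle.

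\begin{algorithm}[!ht]
\caption{Listing the trade-off polytope}\label{alg}
\begin{algorithmic}[1]
\STATE Let $\mathcal V$ consist of the vertex returned for an arbitrary direction.
\REPEAT
\STATE Compute linear inequalities describing $\conv\mathcal V$.
\STATE Maximize the left side of each inequality by maximum-weight matchings.
\STATE Add to $\mathcal V$ each returned vertex that violates its inequality.
\UNTIL{no vertex was added}
\STATE {\bfseries Output:} $\mathcal V$ and the rankings that attain its points.
\end{algorithmic}
\end{algorithm}

At termination every inequality is valid for the trade-off polytope, so $\mathcal V$ is its vertex set. There are at most $V$ rounds. For fixed $T$ and rational data, each takes time polynomial in $V$ and the input size. The running time therefore rests on a bound for $V$.

\section{Theoretical Guarantees}\label{sec:theory}
Each part of the theorem uses only the assumptions that it names.
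\begin{enumerate}[leftmargin=*]
\item \textbf{Assumption 1 (two curves):} The matrices have the form \eqref{eq:model}.
\item \textbf{Assumption 2 ($\delta$-separation):} The entries of $r$, $s$ and each $u_k$ lie in $[0,1]$. Any two entries of $s$ differ by at least $\delta>0$, and so do any two entries of the same $u_k$. Any three slots span a triangle of area at least $\delta/2$.
\item \textbf{Assumption 3 (alignment):} $(r_p-r_q)(s_p-s_q)\ge0$ for all slots $p,q$.
\end{enumerate}

\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item Under Assumptions 1 and 2, for arbitrary real vectors $a_{kt}$,
$$
N,\ V\ \le\ (nm)^{O(\ell T)}\,\delta^{-O(T)} .
$$
\item Under Assumptions 1 and 3, if $T=1$ then $N\le n\binom m2+1$. This bound is attained for all $n$ and $m$.
\item For infinitely many $m$ there is a single session with $T=1$, satisfying Assumptions 1 and 2 with $\delta=m^{-O(1)}$, in which positive prices induce $m^{\Omega(\log m)}$ rankings. There is also such a session with $T=2$ that satisfies Assumption 3 as well. All data in these sessions are non-negative.
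\end{enumerate}
\end{theorem}
The proof is in Sec.~\ref{sec:proof}.

\medskip
\noindent\textbf{Remarks}

\noindent(1) Take $r_p=p^{-\gamma_1}$ and $s_p=p^{-\gamma_2}$ for fixed distinct $\gamma_1,\gamma_2>0$. Then $r_p=\varphi(s_p)$ with $\varphi(x)=x^{\gamma_1/\gamma_2}$, so $\ell=1$. The area of a triangle of slots is the product of its three gaps in $s$, times $|\varphi''(x)|/4$ at an intermediate point. All these factors are at least $m^{-O(1)}$, with constants depending on the exponents. Hence, if the engagement scores are $m^{-O(1)}$-separated, then $N\le(nm)^{O(T)}$. Up to the constant in the exponent, this is the count used in \cite{SSC}.

\noindent(2) Separation is weaker than bounded precision. The data may be arbitrary reals, two rankings may have arbitrarily close scores, and nothing is assumed about the $a_{kt}$. Part 3 shows that separation alone gives no polynomial bound.

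\noindent(3) Suppose that each session contributes a number in $[0,1]$ to each metric, and that $\hat n$ sessions are sampled without replacement. Hoeffding's inequality and a union bound show that, with probability at least $1-\zeta$, all price-induced decisions have sample averages within $\sqrt{\log(2(T+1)N/\zeta)/(2\hat n)}$ of their averages over all sessions. Under the hypotheses of Part 1 with $\ell=1$, we have $\log N=O(T\log(nm/\delta))$.

\noindent(4) Under the hypotheses of Part 1, with $\ell$ and $T$ fixed and rational data, Algorithm~\ref{alg} runs in time polynomial in the input size and $1/\delta$. A convex function of the $T+1$ totals attains its maximum at a vertex. It can therefore be maximized exactly over all $(m!)^n$ tuples of rankings with polynomially many evaluations.

\section{Conclusion}\label{sec:conclusion}
With two position curves, ranking is no longer sorting. The number of price-induced decisions nevertheless stays polynomial in two settings: a fixed number of constraints with polynomially separated data and boundedly many convex layers, and one constraint with aligned curves. Two curves are also enough for superpolynomial behavior.

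We leave two questions open.
\begin{itemize}
\item Our proof of Part 1 needs the engagement scores to be separated. We do not know whether a polynomial bound holds for $\ell=1$ without this hypothesis.
\item We do not determine the count for arbitrary matrices, or even for two arbitrary curves. In particular, we do not know whether the lower bound in Part 3 has the right order.
\end{itemize}

\section{Proofs}\label{sec:proof}
We use three known facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item A planar graph of radius $\rho$ has treewidth at most $3\rho+1$ \cite{RS}.
\item A graph with $\nu$ vertices and treewidth $w$ has a rooted binary tree decomposition of width at most $3w+2$ and depth $O(\log\nu)$ \cite{BH}.
\item Put $h_\sigma(i,j)=|\{d>i:\sigma(d)>j\}|$. If $\sigma'\ne\sigma$ and $h_{\sigma'}\ge h_\sigma$ entrywise, then $\sigma'$ is below $\sigma$ in the Bruhat order, and so has strictly fewer inversions \cite[Theorem 2.1.5]{BB}.
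\end{enumerate}
We first prove three lemmas. The first shows that the nearly optimal rankings of one session together use a graph of small treewidth.

\begin{lemma}\label{lem:planar}
Consider one session satisfying Assumptions 1 and 2, fix $\lambda$, and put $\epsilon=\delta^3/16$. Let $H$ be the bipartite graph formed by the union of any nonempty set of rankings whose scores are within $\epsilon$ of the optimum. Then $H$ is planar and has treewidth at most $3\ell+4$.
\end{lemma}
\begin{proof}
Take optimal dual variables $\alpha,\beta$ for the assignment problem, and let $z_{dp}=\alpha_d+\beta_p-S_{dp}(\lambda)\ge0$. The loss of a ranking is the sum of its slacks. So $z_{dp}\le\epsilon$ on every edge of $H$. Write $H(d)$ for the set of slots adjacent to $d$.

For documents $d\ne e$, the function $f(p)=z_{dp}-z_{ep}$ is affine in $y_p$, and its coefficient of $r_p$ is $u_e-u_d$. It satisfies $f\le\epsilon$ on $H(d)$ and $f\ge-\epsilon$ on $H(e)$. Moreover,
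\begin{equation}\label{eq:three}
\text{at most two slots satisfy } |f|\le5\epsilon/\delta .
\end{equation}
Indeed, Cramer's rule on three such slots would give $|u_d-u_e|\le15\epsilon/\delta^2<\delta$. In particular, $H(d)$ and $H(e)$ share at most two slots.

We claim that there are no disjoint sets $X\subseteq H(d)$ and $Y\subseteq H(e)$ with $|X|+|Y|=4$ whose convex hulls meet. If there were, the affine dependence among these four points would give $\sum_Xc_pf(p)=\sum_Yc_qf(q)$. Here each coefficient is twice the area of the triangle on the other three points, so it lies in $[\delta,1]$. Thus
$$
\sum_{p\in X}c_p(\epsilon-f(p))+\sum_{q\in Y}c_q(\epsilon+f(q))\le4\epsilon .
$$
All four terms are non-negative. Hence $|f|\le\epsilon+4\epsilon/\delta$ at all four slots, contradicting \eqref{eq:three}.

The claim has two consequences. First, a segment with both ends in $H(d)$ never crosses a segment with both ends in $H(e)$. Second, no slot $q$ lies in the interior of $\conv H(d)$. Such a slot would lie inside a triangle of $H(d)$, so no other document could be adjacent to it. Every ranking in the union would then put $d$ in slot $q$, giving $H(d)=\{q\}$, whose hull has no interior.

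So each $\conv H(d)$ is a point, a segment, or a convex polygon with no slot inside. Two of these polygons have disjoint interiors. Otherwise a triangle of one would overlap a triangle of the other. With no crossing sides and no slots inside, these triangles would coincide, giving three shared slots. Likewise, a segment $\conv H(e)$ cannot enter the interior of a polygon, because it would cross a side or a diagonal. By triangulating the remaining area we obtain a subdivision of the convex hull of all slots into convex faces. Its vertices are the slots, each polygon is a face, and each segment is an edge.

Let $p$ be a slot in layer $j\ge2$. Some line through $p$ has all other slots of layers $j,\ldots,\ell$ strictly on one side. All face angles at the interior vertex $p$ are less than $\pi$, so not all neighbors of $p$ lie strictly on that side. Hence $p$ has a neighbor in an earlier layer.

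Now draw each document inside its polygon, beside its segment, or beside its only slot, and join it to its slots. Add a vertex in the outer face and join it to the first layer. The resulting plane graph contains $H$ and has radius at most $\ell+1$. Apply (F1).
\end{proof}

The second lemma counts optimal matchings in such a graph. A \emph{linear region} of a convex piecewise-affine function is a maximal nonempty open set on which it agrees with one affine function.

\begin{lemma}\label{lem:count}
Let $H$ be a planar graph with $\nu$ vertices, treewidth at most $w$, and a perfect matching. Let its edge weights be affine functions of $\lambda\in\R^T$. Then the maximum weight of a perfect matching has at most $\nu^{O(wT)}$ linear regions.
\end{lemma}
\begin{proof}
Take the decomposition in (F2), with bags $B_x$, and assign each edge to one bag containing its ends. By planarity, each bag receives $O(w)$ edges. For $U\subseteq B_x$, consider the matchings that use only edges assigned to the subtree of $x$, and that cover exactly $U$ together with the vertices of that subtree outside $B_x$. When such matchings exist, let $F_{x,U}(\lambda)$ be their maximum weight. The usual dynamic program writes $F_{x,U}$ as a maximum of $2^{O(w)}$ terms. Each term is an affine function plus one function $F_{x',U'}$ for each child $x'$.

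A \emph{region of $x$} is a nonempty intersection of linear regions, one for each $F_{x,U}$. The regions of $x$ are disjoint open convex polyhedra whose closures cover $\R^T$. For a set $X$ of nodes, let $R(X)$ count the ways to choose one region for each node of $X$ so that the chosen regions intersect. Put $R(\emptyset)=1$. We claim that
\begin{equation}\label{eq:helly}
R(X)\le\sum_{Y\subseteq X,\ |Y|\le T}R(Y).
\end{equation}
To see this, tighten the inequalities of every region slightly, making it a closed polyhedron inside the original region. Do this so that all nonempty intersections remain nonempty. Given a choice counted by $R(X)$, let $\lambda^*$ be the point of least norm in the intersection of its closed polyhedra. By the optimality conditions and Carath\'eodory's theorem for cones, $\lambda^*$ is already the point of least norm subject to at most $T$ of the inequalities. So the regions chosen at some set of at most $T$ nodes determine $\lambda^*$. In turn $\lambda^*$ determines the whole choice, because the regions of a node are disjoint. This proves \eqref{eq:helly}.

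Let $M_j$ be the largest $R(Y)$ over sets $Y$ of at most $T$ nodes of height at most $j$, and put $M_{-1}=1$. Take such a set $Y$, and let $X$ be the set of its children. Since $|X|\le2T$, inequality \eqref{eq:helly} gives $R(X)\le4^TM_{j-1}$.

On each intersection counted by $R(X)$, all terms in the recurrences at the nodes of $Y$ are affine. Comparing the terms of each recurrence gives at most $T2^{O(w)}$ hyperplanes. In $\R^T$ these cut the intersection into at most $2^{O(wT)}$ open pieces, and each piece lies in a single region of each node of $Y$. The pieces from all intersections together are dense in $\R^T$, so they account for every choice counted by $R(Y)$. Therefore
$$
M_j\le2^{O(wT)}M_{j-1}.
$$
The depth is $O(\log\nu)$, and the function in the lemma is $F_{x,B_x}$ at the root.
\end{proof}

The third lemma is a version of Carstensen's recursion \cite{Carstensen,MS} for lattice paths; compare \cite{GR}. A \emph{path cost of length $L$} is a function of a starting height $i\in\Z_{\ge0}$, a word $x\in\{0,1\}^L$ and a parameter $\mu$, of the form
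$$
F(i,x;\mu)=\sum_{l=1}^Lf_l(i+x_1+\cdots+x_{l-1},\,x_l;\,\mu),
$$
where each $f_l$ is affine in $\mu$. Fix $K\ge2$, and put $\theta_h=(4K)^{-h}$ and $L_h=(K-1)(2^h-1)$. For $\xi\in\{0,\ldots,K-1\}^h$ define
$$
c(\xi)=\sum_{j=1}^h\xi_j\theta_j,\qquad I(\xi)=[c(\xi)-\theta_h/4,\ c(\xi)+\theta_h/4].
$$
Write $\xi'$ for $\xi$ without its last digit. Then $I(\xi)\subseteq I(\xi')\subseteq[-1/4,1/4]$. Starting from the empty word at $h=0$, define distinct words of length $L_h$ by
$$
x(\xi)=x(\xi')\,1^{\xi_h}\,0^{K-1-\xi_h}\,x(\xi').
$$

\begin{lemma}\label{lem:path}
For all integers $h,B\ge0$ and reals $\kappa$ and $\Gamma>0$, there is a path cost $F$ of length $L_h$ such that, for every $\xi$, every $\mu\in I(\xi)$ and every $0\le i\le B$,
\begin{enumerate}[label=(\alph*)]
\item $F(i,x;\mu)\ge F(i,x(\xi);\mu)+\Gamma$ for all $x\ne x(\xi)$;
\item $F(i,x(\xi);\mu)=F(0,x(\xi);\mu)+\kappa c(\xi)i$.
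\end{enumerate}
\end{lemma}
\begin{proof}
For $h=0$ take $F=0$. For $h\ge1$, put $B'=B+L_h$ and choose $D$ with $D\theta_h/4\ge\Gamma+|\kappa|\theta_hB'^2$. Split a word into a left part of length $L_{h-1}$, a middle part $b\in\{0,1\}^{K-1}$, and a right part. Let $i'$ and $i''$ be the heights before and after the middle part.

On the right part, use the inductive cost with parameters $(B',D,\Gamma)$ in place of $(B,\kappa,\Gamma)$. On the middle part, use
$$
D\sum_{j=1}^{K-1}\big((j-\tfrac12)\theta_h-\mu\big)b_j+\frac{\kappa\theta_h}2\big(i''^2-i'^2\big).
$$
This is a path cost, because the last term telescopes over the steps. On the left part, use the inductive cost with parameters $(B,\kappa-D,\Gamma')$. Here $\Gamma'$ is $\Gamma$ plus the length of the range of the combined middle and right costs, over all words, all $i\le B$ and all $|\mu|\le1/4$.

Let $\mu\in I(\xi)$. By the choice of $\Gamma'$, a word whose left part is not $x(\xi')$ costs at least $\Gamma$ more than $x(\xi)$. For any middle part, the best right part is $x(\xi')$, with margin $\Gamma$. Its cost is $Dc(\xi')i''$ plus a term independent of $i''$. With this cost included, the coefficient of $b_j$ outside the quadratic term is
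$$
D\big((j-\tfrac12)\theta_h+c(\xi')-\mu\big).
$$
It is at most $-D\theta_h/4$ for $j\le\xi_h$, and at least $D\theta_h/4$ for $j>\xi_h$. The quadratic term varies by at most $|\kappa|\theta_hB'^2$. The choice of $D$ now gives (a). Along $x(\xi)$ the coefficient of $i$ is
$$
(\kappa-D)c(\xi')+\kappa\theta_h\xi_h+Dc(\xi')=\kappa c(\xi),
$$
which gives (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\leavevmode

\noindent\textbf{Part 1.}
We divide price space into cells and apply Lemmas \ref{lem:planar} and \ref{lem:count} on each. Put $\eta=\delta^3/(32m)$. For each session and each pair of documents for which $v_d-v_e$ is not identically zero, take the hyperplanes
$$
v_d(\lambda)-v_e(\lambda)=j\eta,\qquad j\in\Z,\quad|j|\le\lceil3m/(\delta\eta)\rceil .
$$
There are $O(nm^4/\delta^4)$ of them, so they form $(nm/\delta)^{O(T)}$ open cells. On a cell, each difference $v_d-v_e$ either stays in an interval of length $\eta$, or has constant sign and absolute value at least $3m/\delta$.

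Fix a cell $Q$, a point $\lambda^0\in Q$ and a session. Sort the documents by $v_d(\lambda^0)$, and split the list into blocks at every gap larger than $3/\delta$. Within a block, all differences at $\lambda^0$ are smaller than $3m/\delta$, so they vary by at most $\eta$ on $Q$. If $d$ is in a higher block than $e$, then $v_d-v_e\ge2/\delta$ throughout $Q$.

In the latter case, every ranking that is optimal at a point of $Q$ gives $d$ a slot with larger $s$ than the slot of $e$. Otherwise, swapping them would gain at least $(2/\delta)\delta-1>0$. Consequently each block occupies the same set of slots in all rankings that are optimal somewhere in $Q$.

For $\lambda\in Q$, the numbers $v_d(\lambda)-v_d(\lambda^0)$ within a block agree up to $\eta$. So, for all the rankings just described,
$$
\langle S(\lambda),\sigma\rangle-\langle S(\lambda^0),\sigma\rangle
=\sum_d\big(v_d(\lambda)-v_d(\lambda^0)\big)s_{\sigma(d)}
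$$
is within $m\eta$ of a number independent of $\sigma$. A ranking that is optimal at $\lambda$ is therefore within $2m\eta=\delta^3/16$ of the optimum at $\lambda^0$. By Lemma \ref{lem:planar}, the union of all rankings that are optimal somewhere in $Q$ is planar and has treewidth at most $3\ell+4$.

Let $H_Q$ be the disjoint union of these graphs over the sessions. It has $2nm$ vertices. On $Q$, its maximum perfect-matching weight equals
$$
\Phi(\lambda)=\sum_k\max_\sigma\langle S_k(\lambda),\sigma\rangle .
$$
By Lemma \ref{lem:count}, at most $(nm)^{O(\ell T)}$ linear regions of $\Phi$ meet $Q$. Summing over the cells, $\Phi$ has at most $(nm)^{O(\ell T)}\delta^{-O(T)}$ linear regions.

Distinct price-induced decisions give distinct linear regions, which bounds $N$. Each vertex of the trade-off polytope is the unique maximizer for an open cone of directions. This cone contains a direction with $\lambda_0=1$ or $\lambda_0=-1$. Vertices of the first kind correspond to linear regions of $\Phi$. For the second kind, replace each $u_k$ by $\mathbf 1-u_k$. This preserves Assumption 2 and negates engagement up to a constant. The same bound thus holds for $V$.

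\medskip
\noindent\textbf{Part 2.}
Consider one session. Number the documents so that $a$ is non-decreasing. By Assumption 3, we can number the slots so that both $r$ and $s$ are non-decreasing. We show that if $\sigma$ and $\sigma'$ are uniquely optimal at prices $\lambda<\lambda'$, then $h_{\sigma'}\ge h_\sigma$.

Unique optimality at these two prices survives small perturbations. So we may assume that $a$, $r$ and $s$ are strictly increasing, and that the scores are
$$
u_dr_p+\lambda a_ds_p+\omega a_d^2r_p^2\qquad\text{for some small }\omega>0 .
$$
Fix any price, and let $z\ge0$ be the slack matrix of an optimal dual solution. We claim that there are no $d_1<d_2<d_3$ and $p_1<p_2<p_3$ with
\begin{equation}\label{eq:cross}
z_{d_1p_2}=z_{d_3p_2}=z_{d_2p_1}=z_{d_2p_3}=0 .
\end{equation}
Choose $b=(b_1,-1,b_3)$ and $c=(c_1,-1,c_3)$, with positive outer entries, such that
$$
\sum_ib_i=\sum_ib_ia_{d_i}=0,\qquad\sum_jc_j=\sum_jc_jr_{p_j}=0 .
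$$
In the sum $\sum_{i,j}b_ic_jz_{d_ip_j}$, the dual variables cancel, and so do the terms $u_dr_p$ and $\lambda a_ds_p$. What remains is
$$
-\omega\Big(\sum_ib_ia_{d_i}^2\Big)\Big(\sum_jc_jr_{p_j}^2\Big),
$$
which is negative by strict convexity of the square. But the only negative coefficients $b_ic_j$ belong to the four entries in \eqref{eq:cross}. If those entries vanished, the sum would be non-negative. This proves the claim.

Let $\tau$ and $\tau'$ be optimal at this price, where $\tau$ minimizes $\langle A,\cdot\rangle$ among optimal rankings. Take one alternating cycle of $\tau$ and $\tau'$. Draw it in the document-by-slot grid, joining its two entries in each row and its two entries in each column. All these entries have zero slack. A self-intersection would give \eqref{eq:cross}, so the drawing is a simple closed curve.

Switching $\tau$ along this cycle changes $h_\tau(i,j)$ by the signed number of crossings of the curve with the ray $\{(x,j+\frac12):x>i+\frac12\}$. This is the winding number about $(i+\frac12,j+\frac12)$. The change is therefore zero outside the curve, and is either $+1$ everywhere inside or $-1$ everywhere inside. Summation by parts gives
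$$
\langle A,\tau\rangle=\text{constant}+\sum_{i,j=1}^{m-1}(a_{i+1}-a_i)(s_{j+1}-s_j)\,h_\tau(i,j).
$$
The switched ranking is also optimal, so the choice of $\tau$ forces the sign $+1$. Adding over the cycles gives $h_{\tau'}\ge h_\tau$.

Between consecutive breakpoints of the optimal value, all optimal rankings have the same $\langle A,\cdot\rangle$. Each of them can play the role of $\tau$, so there is only one. At a breakpoint, the ranking that is optimal just to the left can play the role of $\tau$. So $h$ is non-decreasing in the price, as required.

By (F3), the total number of inversions over the $n$ sessions drops strictly from each price-induced decision to the next. This total lies between $0$ and $n\binom m2$, which proves the bound. For equality, take $r=s$ with distinct entries, so that ranking is sorting by $u_d+\lambda a_d$. In each session take $a$ increasing and $u$ decreasing, chosen generically. Then all $n\binom m2$ pairs change order, at distinct positive prices.

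\medskip
\noindent\textbf{Part 3.}
We build a weighted subgraph of the square grid and then realize it with two curves.

\emph{The graph.} Apply Lemma \ref{lem:path} with large $h$, $K=2^h$, $B=\kappa=0$ and $\Gamma=2$. Put $L=L_h<4^h$. Consider the nodes $(l,j)$ with $0\le l\le2L$, $|j|\le\min(l,2L-l)$ and $j\equiv l\pmod2$. Give a node an exit vertex at $(j,l)\in\Z^2$ if $l<2L$, and an entry vertex at $(j,l-1)$ if $l>0$. Join the entry and exit of each node by an edge of weight zero. Join the exit of $(l,j)$ to the entries of $(l+1,j\pm1)$ when these exist.

The resulting graph $G$ is a subgraph of the square grid with $\Theta(L^2)$ vertices. Its perfect matchings correspond to paths from $(0,0)$ to $(2L,0)$; a node off the path uses its own edge. Read a step to $j+1$ as the letter $1$, and a step to $j-1$ as $0$. On the first $L$ steps, use the negatives of the path costs as weights, with $\mu=\lambda-1$. On step $L+i$, give the letter $1$ weight $2^{-i}$ and the letter $0$ weight zero.

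For $\lambda-1\in I(\xi)$, the best path is unique and begins with $x(\xi)$. So $2^{h^2}$ perfect matchings of $G$ are uniquely optimal at prices in $[3/4,5/4]$. Write the weight of an edge $\gamma$ as $f_\gamma+\lambda g_\gamma$.

\emph{Ideal coordinates.} Scale $G$ by three, so that each edge becomes a straight path of three grid edges. The result $G'$ is an induced subgraph of the grid, and its perfect matchings correspond to those of $G$. Apply the map $(x,y)\mapsto(x+y,x-y)$. Images with even coordinates are documents $(\hat u_d,\hat a_d)$, and images with odd coordinates are slots $(\hat r_p,\hat s_p)$. There are $m=\Theta(L^2)$ of each, and all coordinates are $O(m)$. A document and a slot are adjacent in $G'$ exactly when both coordinates differ by $1$.

Up to terms that depend on $d$ alone or on $p$ alone, the score $\hat u_d\hat r_p+\lambda\hat a_d\hat s_p$ equals
$$
-\tfrac12\big[(\hat u_d-\hat r_p)^2+\lambda(\hat a_d-\hat s_p)^2\big].
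$$
For $\lambda\in[3/4,5/4]$, all perfect matchings of $G'$ therefore tie, and every other ranking loses at least $3$.

\emph{Separating the slots.} Move the slots one at a time, each coordinate by at most $m^{-7}$, to points $(r_p,s_p)$ of $m^{-9}\Z^2$. Avoid all lines through two earlier slots, and all earlier values of $s$. This is possible because at most $m^2$ lines cannot cover an $(m^2+1)\times(m^2+1)$ grid. The gaps in $s$ are now at least $m^{-9}$, and all triangles have area at least $m^{-18}/2$. For each document $e$ that is a vertex of $G$, put $a_e=\hat a_e$. Choose its $u_e$ within $m^{-7}$ of $\hat u_e$, so that these values are distinct multiples of $m^{-9}$.

\emph{Inserting the weights.} An edge $\gamma$ of $G$ has become a path $e,q,d,p$. Here the document $e$ and the slot $p$ are vertices of $G$, while $q$ and $d$ belong only to this path. A matching that uses $\gamma$ contains $eq$ and $dp$. One that does not use $\gamma$ contains $dq$. The difference in score is $E_\gamma+\lambda E'_\gamma$, where
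$$
E_\gamma=u_er_q+u_d(r_p-r_q),\qquad E'_\gamma=a_es_q+a_d(s_p-s_q).
$$
Let $\hat E_\gamma$ and $\hat E'_\gamma$ be the values at the ideal coordinates. Because of the ties above, their sums over a perfect matching of $G$ do not depend on the matching.

Number the documents and the slots by $[m]$, and put $J_\gamma=e+mp$. These are distinct positive integers of size $O(m^2)$. Their sum over a perfect matching of $G$ is also constant. Choose $\omega>0$ so that all $\omega|f_\gamma|$ and $\omega|g_\gamma|$ are at most $m^{-7}$. For each $\gamma$, define $u_d$ and $a_d$ by
$$
E_\gamma=\hat E_\gamma+m^{-5}J_\gamma+\omega f_\gamma,\qquad
E'_\gamma=\hat E'_\gamma+\omega g_\gamma .
$$
The path is straight, so both $r_p-r_q$ and $s_p-s_q$ are $\pm2+O(m^{-7})$. The equations therefore have solutions, and
$$
u_d=\hat u_d\pm\tfrac12m^{-5}J_\gamma+O(m^{-6}),\qquad a_d=\hat a_d+O(m^{-6}).
$$
For large $m$, any two entries of $u$ now differ by at least $m^{-9}$.

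Every coordinate has moved by $O(m^{-3})$, so the score of every ranking has changed by $O(1/m)$. Optimal rankings are thus still perfect matchings of $G'$. Among those, the score is exactly $\omega$ times the weight in $G$, plus a term independent of the matching. Hence there are at least $2^{h^2}=m^{\Omega(\log m)}$ price-induced rankings.

Finally, translate and rescale each of $u,a,r,s$ into $[0,1]$. Translations add only row and column terms to the scores. Rescaling multiplies the relevant prices by a positive constant. The separation remains $m^{-O(1)}$. This proves the statement for $T=1$.

\emph{Aligned curves.} In the normalized instance, with separation $\delta$, put $M=2/\delta$ and $\tilde r=r+Ms$. Then $\tilde r$ and $s$ order the slots in the same way, and the shear preserves all triangle areas. Moreover,
$$
u_dr_p+\lambda a_ds_p=u_d\tilde r_p+\big(\lambda a_d+M(1-u_d)\big)s_p-Ms_p .
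$$
The last term does not affect the ranking. So the curves $\tilde r$ and $s$, with constraint vectors $a$ and $\mathbf 1-u$, give the same rankings at prices $(\lambda,M)$. Dividing $\tilde r$ and both prices by $M+1$ restores Assumption 2 with separation $m^{-O(1)}$.
\end{proof}

\end{document}
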